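# Steepest descent with small random relaxation can approach the Chebyshev rate

Claude

*Autonomous unpublished manuscript*

**Abstract** The steepest-descent algorithm is applied to a positive definite quadratic function in $\mathbb R^d$ with condition number $\rho$, each exact step being multiplied by an independent random coefficient. Two families of distributions are analysed. The first is carried by an arbitrarily short interval $(1-\sigma,1)$ and gives a descent method. When its three parameters are made small in a prescribed order, the almost sure asymptotic rate approaches the Chebyshev rate $((\sqrt\rho-1)/(\sqrt\rho+1))^2$. The second consists of Cauchy errors, and the limit of vanishing errors is then found explicitly. According to the bias of the errors, the limiting rate ranges from the worst rate of steepest descent to the Chebyshev rate. The results hold in every dimension, from every starting point whose gradient has non-zero components on the two extreme eigenvectors. How small the parameters must be depends on $\rho$ and on the gaps at the ends of the spectrum, but not on $d$.

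**Key words** Arcsine law; asymptotic rate; attractors; random perturbation; relaxation; renormalisation; steepest descent.

**AMS math. subject class.** 90C25, 65F10, 37H15, 60J05.

## 1 Introduction: an unexplained acceleration

For the function $f(x)=\frac12(x-x^*)^TA(x-x^*)$, the relaxed steepest-descent algorithm is

$$x^{(k+1)}=x^{(k)}-\gamma_k\,\frac{(g^{(k)})^Tg^{(k)}}{(g^{(k)})^TAg^{(k)}}\,g^{(k)},\qquad g^{(k)}=\nabla f(x^{(k)}).\tag{1}$$

We assume that the symmetric matrix $A$ has eigenvalues $0<\lambda_1<\lambda_2\le\dots\le\lambda_{d-1}<\lambda_d$, $d\ge2$, and we work in an orthonormal basis of eigenvectors. A starting point is *regular* if $g_1^{(1)}g_d^{(1)}\ne0$. Put

$$\rho=\frac{\lambda_d}{\lambda_1},\qquad c=\frac{\rho+1}{\rho-1},\qquad t_i=\frac{2\lambda_i-\lambda_1-\lambda_d}{\lambda_d-\lambda_1},$$

so that $t_1=-1$ and $t_d=1$. We say that $A$ has *gap* $\Delta\in(0,1]$ if $|t_i|\le1-\Delta$ for $1<i<d$.

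As in Pronzato, Wynn and Zhigljavsky [10], the gradient is renormalised into weights $z_i=g_i^2/\|g\|^2$. These have mean $m=\sum z_it_i$ and variance $s^2=\sum z_i(t_i-m)^2$. Write

$$1/\gamma=1+\xi,\qquad \delta=(c+m)\xi,\qquad \beta=m+\delta .$$

With a prime denoting the next iterate, (1) becomes

$$g_i'=\frac{\beta-t_i}{\beta+c}\,g_i,\qquad z_i'=\frac{(\beta-t_i)^2}{s^2+\delta^2}\,z_i .\tag{2}$$

The asymptotic rate is the limit of $f(x^{(k)})^{1/k}$.

For $\gamma_k\equiv1$ and a regular starting point, the weights $z_2,\dots,z_{d-1}$ tend to zero and $m$ approaches a cycle $t\to-t\to t$ with $|t|<1$; see Akaike [1] and [10, Theorem 1]. The rate is then

$$\frac{1-t^2}{c^2-t^2}\le R_{\max}=\Big(\frac{\rho-1}{\rho+1}\Big)^2 .\tag{3}$$

The value of $t$ depends on the starting point in an intricate way. The cycle is stable when $t^2<(1+t_i^2)/2$ for all $1<i<d$ [10, Theorem 2]. Yu [14] showed that for $d\ge3$ and a fixed gap, the rate is $1-O(1/\rho)$ from almost every starting point.

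A coefficient slightly below one changes this picture. Chaotic behaviour and much faster convergence are reported in [10, Section 5], with an analysis of some ranges of $\gamma$ for $d=2$. Relaxation is studied further in [4, 5, 7], and random coefficients were proposed by Raydan and Svaiter [12]. We know of no published result that identifies the improved rate for $d\ge3$.

The natural benchmark is the Chebyshev rate

$$R_\infty=\Big(\frac{\sqrt\rho-1}{\sqrt\rho+1}\Big)^2,$$

which is also the rate in the classical bound for conjugate gradients. A gradient method attains it when its inverse step lengths follow the arcsine law on $[\lambda_1,\lambda_d]$; see Young [13], Pronzato and Zhigljavsky [11], Kalousek [8] and Altschuler and Parrilo [2]. In those methods the law is imposed, and the interval has to be known or estimated.

We show that (1) can produce the arcsine law by itself, from small errors drawn independently of the iterates. The mechanism is as follows. Under-relaxation makes $|t|$ drift towards one at a speed proportional to $|t|$. Near the end of the interval the process is thrown back, with a density proportional to $(1-t^2)^{-3/2}$. These two fluxes balance for the arcsine density. Under that density the intermediate weights neither grow nor decay, so a further small effect is needed to eliminate them. Each of our two families of errors supplies one.

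Section 2 reduces the problem to $d=2$. Sections 3 and 4 treat errors $\xi_k=\varepsilon(b+\zeta_k)$ with $\zeta_k$ standard Cauchy. As $\varepsilon\to0$, the rate tends to the geometric mean of (3) under an explicit law. This mean decreases from $R_{\max}$ to $R_\infty$ as $b$ runs from $-\infty$ to $+\infty$. Cauchy errors occasionally increase $f$. Section 5 therefore obtains $R_\infty$, again as an iterated limit, with errors that are positive and uniformly small. All the results concern asymptotic rates, and none is claimed for a constant coefficient $\gamma$.

## 2 Attraction theorem

The errors $\xi_k$ are independent and identically distributed. Their law is called *admissible* if, for some $\bar\xi$ with $(c+1)|\bar\xi|<\Delta/4$, one of the following holds:

- it is a Cauchy law with median $\bar\xi$;
- it has a bounded density, and its support contains $0$ and lies in $[0,\bar\xi]$.

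The edge $z_1+z_d=1$ of the simplex is invariant under (2). On it we write $m=t=\cos\varphi$ and $s=\sin\varphi$, with $0<\varphi<\pi$. Put $\psi=2\arctan(\delta/s)$. Then (2) gives

$$-t'=\cos(\varphi-\psi)=t+\frac{2\delta(s^2-t\delta)}{s^2+\delta^2},\qquad s'=\frac{s\,|1-\beta^2|}{s^2+\delta^2},\qquad 1-\beta^2=s^2-2t\delta-\delta^2 .\tag{4}$$

We call this Markov chain on $(-1,1)$ the *planar chain*. Its set $\Pi$ of stationary laws depends only on $\rho$ and the law of $\xi$. For $\mu\in\Pi$ define

$$U_\mu(y)=\int E\log|\beta-y|\,d\mu,\qquad R_\mu=\exp\{2U_\mu(1)-2U_\mu(-c)\},$$

where $E$ averages over $\xi$ for a given state.

**Theorem 1** *Let $A$ have gap $\Delta$ and let the errors be admissible. Then $\Pi$ is non-empty and compact, and every $\mu\in\Pi$ satisfies*

$$U_\mu(1)=U_\mu(-1)=\tfrac12\int E\log(s^2+\delta^2)\,d\mu .\tag{5}$$

*Suppose in addition that*

$$U_\mu(t_i)<U_\mu(1)\qquad\text{for all }\mu\in\Pi,\ 1<i<d.\tag{6}$$

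*Then, from every regular starting point and with probability one, the weights $z_i^{(k)}$, $1<i<d$, tend to zero exponentially, and every limit point of $f(x^{(k)})^{1/k}$ equals $R_\mu$ for some $\mu\in\Pi$.*

**Proof.** We follow the Lyapunov method used for stochastic persistence and extinction; see [3]. We show that **(i)** the extreme weights persist, **(ii)** time averages are governed by stationary laws, **(iii)** the edge attracts locally, and **(iv)** it attracts globally.

Let $P$ be the transition operator on the simplex, and let $S=\{z_1z_d>0\}$. The density of $\xi$ is bounded and $E|\xi|^{1/2}<\infty$. Hence, for fixed $y$, the absolute values of $\log|\beta-y|$ and $\log(s^2+\delta^2)$ have an exponential moment bounded uniformly in $z$. The means of these logarithms are continuous on the closed simplex, and $P$ preserves continuity.

Two elementary facts will be used. First, suppose that variables $X$ have such a uniform moment and uniformly negative means. Then Taylor's formula gives $Ee^{aX}\le\Lambda<1$ for small $a>0$. Second, for finite non-negative functions $W,G$, a constant $\Lambda<1$ and a stationary law $\mu$,

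$$PW\le\Lambda W+G\quad\Longrightarrow\quad\int W\,d\mu\le\frac1{1-\Lambda}\int G\,d\mu .\tag{7}$$

To see this, iterate the inequality and apply stationarity to $\min(W,L)$. Then let the number of iterations, and afterwards $L$, tend to infinity.

**(i).** Let $j<d$ and $X_j=\log|(\beta-t_j)/(\beta-1)|$. We claim that $EX_j<0$ when $m\le t_j+\Delta/4$. For bounded errors this holds because $\beta<(t_j+1)/2$. For Cauchy errors of scale $\varepsilon$ we have $E\log|\beta-y|=\log|\hat\beta-y|$ with $\hat\beta=m+(c+m)(\bar\xi+i\varepsilon)$, and $\operatorname{Re}\hat\beta<(t_j+1)/2$.

So there are $a>0$ and $\Lambda<1$ such that $Ee^{2aX_j}\le\Lambda$ for these $m$, while $Ee^{2aX_j}\le C$ for all $m$. Set $W_j=(K^jz_j/z_d)^a$, so that $PW_j=W_j\,Ee^{2aX_j}$.

If $m>t_j+\Delta/4$, then some $l>j$ has $z_l\ge\Delta/(8d)$. When $l=d$, $W_j$ is bounded by a constant. When $l<d$, we have $W_j\le(8d/(\Delta K))^aW_l$.

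Take $K$ large, sum over $j<d$, and add the analogous function for $z_1$. The result is a function $W$ on $S$ with

$$PW\le\Lambda'W+C,\qquad\Lambda'<1,\qquad z_1^{-a}+z_d^{-a}\le C(1+W).\tag{8}$$

**(ii).** By (8), $EW(z^{(k)})$ is bounded and $P\sqrt W\le\sqrt{\Lambda'}\sqrt W+\sqrt C$. The strong law for martingale differences with bounded variances shows that the time averages of $\sqrt W$ are almost surely bounded. The empirical laws of $z^{(k)}$ are therefore tight in $S$.

Apply the same strong law to $F(z^{(k+1)})-PF(z^{(k)})$, for a countable dense set of continuous $F$. It shows that all limit points of the empirical laws are stationary. Apply it also to $\log|\beta_k-y|$. Along any subsequence on which the empirical laws tend to some $\mu\in\Pi$, (2) then gives

$$k^{-1}\log|g_i^{(k)}|\to U_\mu(t_i)-U_\mu(-c)\qquad\text{if }g_i^{(1)}\neq0 .\tag{9}$$

For the planar chain, the stationarity of limit points shows that $\Pi\ne\emptyset$. By (7) and (8), $\Pi$ is compact, and $\log z_1$ and $\log z_d$ are integrable under each $\mu\in\Pi$. Their increments therefore have mean zero, which is (5).

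**(iii).** For $1<i<d$ let $\Phi_i=z_i/(z_1z_d)$. One step multiplies $\Phi_i$ by a factor whose logarithm has the continuous mean

$$h_i(z)=E\log\frac{(\beta-t_i)^2(s^2+\delta^2)}{(\beta^2-1)^2}.$$

For $\mu\in\Pi$, (5) and (6) give $\int h_i\,d\mu<0$. At the vertex $z_1=1$ we have $h_i=2EX_i<0$, and the vertex $z_d=1$ is similar. Hence $\int h_i\,d\mu<0$ for every stationary law on the closed edge.

It follows that $\sum_{k<n}P^kh_i\le-1$ on the closed edge for all large $n$. Otherwise, Cesàro averages started at offending points would accumulate at a stationary law with $\int h_i\,d\mu\ge0$. Fix an $n$ that serves for all $i$.

Put $Y=1-z_1-z_d$. By continuity, the sums are at most $-1/2$ on some set $\{Y\le\tau\}$. For a small $a>0$, the function $\Psi=\sum_{1<i<d}\Phi_i^a$ thus satisfies $P^n\Psi\le\Lambda\Psi$ on this set, with $\Lambda<1$. Outside it, $\Psi\ge(\tau/d)^a$.

Now start from a state with $\Psi<\frac12(\tau/d)^a$ and observe the chain every $n$ steps. By the supermartingale inequality, with probability at least $1/2$ it stays in $\{Y\le\tau\}$, and then $Y\to0$.

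**(iv).** Let $z\in S$. With $\xi\equiv0$, the convergence to a cycle recalled in Section 1 gives $\Psi\to0$. Since $0$ is in the support of $\xi$, continuity shows that the random chain reaches $\{\Psi<\frac12(\tau/d)^a\}$ with positive probability. By (iii), $Y\to0$ along an arithmetic progression with positive probability.

The condition $Y>0$ is almost surely preserved. Poincaré recurrence therefore excludes any stationary law on $S$ that charges $\{Y>0\}$. Thus all the limit points in (ii) belong to $\Pi$. The conclusions follow from (5), (6), (9) and the compactness of $\Pi$. ■

To pass to vanishing errors, define for a symmetric law $\nu$ on $(-1,1)$

$$\mathcal R(\nu)=\exp\int\log\frac{1-t^2}{c^2-t^2}\,d\nu,\qquad \ell_y(t)=\log\frac{|t^2-y^2|}{1-t^2}.$$

For $|y|<1$, the function $\ell_y$ is negative exactly on the stability interval $t^2<(1+y^2)/2$.

Let $\nu_\infty$ be the arcsine law $dt/(\pi\sqrt{1-t^2})$. Its potential $\int\log|t-y|\,d\nu_\infty$ equals $-\log2$ for $|y|\le1$, and $\log\frac12(|y|+\sqrt{y^2-1})$ otherwise. Hence

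$$\int\ell_y\,d\nu_\infty=0\quad(|y|\le1),\qquad\mathcal R(\nu_\infty)=R_\infty .\tag{10}$$

**Lemma 1** *Consider a sequence of admissible laws with $E|\xi|^{1/2}\to0$ and $E\log|1+\xi|\to0$. Suppose that corresponding planar stationary laws $\mu_n$ converge weakly to a symmetric law $\nu$, with $\sup_n\int s^{-1/2}d\mu_n<\infty$. Then $R_{\mu_n}\to\mathcal R(\nu)$. If moreover $\int\ell_y\,d\nu<0$ for all $|y|\le1-\Delta$, then for large $n$ we have $U_{\mu_n}(y)<U_{\mu_n}(1)$ for all such $y$.*

**Proof.** We have $0\le\log(1+\delta^2/s^2)\le C|\delta/s|^{1/2}$. By (5) and uniform integrability, $U_{\mu_n}(1)\to\int\log s\,d\nu$. Since $c+\beta=(c+t)(1+\xi)$, also $U_{\mu_n}(-c)\to\int\log(c+t)\,d\nu$. Symmetry gives the first claim.

Let $y_n\to y$ and $\tau>0$. Then

$$\log|\beta-y_n|\le\log(|t-y|+\tau)+\log\big(1+(|\delta|+|y_n-y|)/\tau\big).$$

Letting $n\to\infty$ and then $\tau\to0$ gives $\limsup\,[U_{\mu_n}(y_n)-U_{\mu_n}(1)]\le\frac12\int\ell_y\,d\nu$. The second claim follows by compactness. ■

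## 3 Selection of the attractor

In this section and the next,

$$\xi_k=\varepsilon(b+\zeta_k),\qquad\kappa=b/c,\tag{11}$$

where the $\zeta_k$ are independent standard Cauchy variables and $b\in\mathbb R$. A large positive $b$ describes a constant under-relaxation, blurred by a relatively small noise. Let $\nu_\kappa$ be the law on $(-1,1)$ with density proportional to

$$n_\kappa(t)=\frac1{\sqrt{1+\kappa^2t^2}}\exp\Big\{\frac1\pi\,\mathrm{p.v.}\!\int_{-1}^1\frac{\arctan\kappa u}{t-u}\,du\Big\}.\tag{12}$$

**Theorem 2** *Fix $\rho>1$ and $b\in\mathbb R$. For small $\varepsilon>0$, the planar chain with errors (11) has a unique stationary law $\mu_\varepsilon$. As $\varepsilon\to0$, the integral $\int s^{-1/2}d\mu_\varepsilon$ stays bounded and $\mu_\varepsilon$ converges weakly to $\nu_\kappa$.*

**Proof.** We **(i)** compute the transition law, **(ii)** bound the mass near $t=\pm1$, **(iii)** derive an equation for the limit and **(iv)** solve it. Constants do not depend on $\varepsilon$, and $\asymp$ means equality up to such constants.

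**(i).** We use the classical identification of Cauchy laws with harmonic measure; compare [9]. Put

$$w=e^{i\varphi},\qquad q=\varepsilon(c+t)(1+ib),\qquad Z=w\,\frac{s-q}{s+q}.$$

By (4), $-t'=\operatorname{Re}w^*$, where $w^*=w(s-i\delta)/(s+i\delta)$. The law of $i\delta$ is the harmonic measure of the right half-plane seen from $q$. By conformal invariance, $w^*$ has the Poisson density $(1-|Z|^2)/(2\pi|w^*-Z|^2)$ on the unit circle.

The transition density is thus positive, so there is at most one stationary law. Theorem 1 gives existence.

**(ii).** Write $1-Z^2=v_0+v$, where

$$v_0=1-w^2,\qquad v=\frac{4sqw^2}{(s+q)^2},$$

and put $D=|1-Z^2|$. We have $|v_0|=2s$ and $|s+q|\asymp s+\varepsilon$. Also

$$1-|Z|^2=\frac{4s\operatorname{Re}q}{|s+q|^2}\asymp|v| .$$

Since $D\ge1-|Z|^2$, it follows that

$$D\asymp s+|v|,\qquad|v|\asymp\varepsilon s/(s+\varepsilon)^2 .\tag{13}$$

For $0<p<1$, the function $F(t)=\operatorname{Re}(1-w^2)^p$ is bounded and even. By (i),

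$$PF-F=\operatorname{Re}[(v_0+v)^p-v_0^p]=p\int_0^1\operatorname{Re}[v(v_0+uv)^{p-1}]\,du .$$

The segment $v_0+uv$ lies in the right half-plane. We distinguish three ranges of $s$.

- For $K\varepsilon\le s\le s_0$, with $K$ large and $s_0$ small, $\arg v$ is close to $\arctan b$. Fix $K$, $s_0$ and $p$ so that $|\arg v|+(1-p)\pi/2$ stays below a constant smaller than $\pi/2$. Then $PF-F\ge C^{-1}\varepsilon s^{-1}D^{p-1}$.
- For $s\ge s_0$ we have $PF-F\ge-C\varepsilon$.
- For $s\le K\varepsilon$ we have $D\asymp s/\varepsilon$. Hence $PF\ge\cos(p\pi/2)D^p\ge(2s)^p\ge F$ when $\varepsilon$ is small.

Stationarity now yields

$$\int_{s\ge K\varepsilon}s^{-1}D^{p-1}\,d\mu_\varepsilon\le C .\tag{14}$$

Next, $s'\le D/4$ implies $|w^*-Z|\ge D/4$. For a positive decreasing function $H$, the Poisson density therefore gives

$$EH(s')\le H(D/4)+C|v|D^{-2}\int_0^{D/4}H(y)\,dy .\tag{15}$$

Take $r=(1-p)/2$ and $H(y)=y^{-1/2}(y+\varepsilon)^{-1/2-r}$, so that $\int_0^\infty H\le C\varepsilon^{-r}$. For $s\ge K\varepsilon$ we have $D\asymp s+\varepsilon/s\ge\sqrt\varepsilon$, and (15) gives

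$$EH(s')\le CD^{-1-r}+C\varepsilon^{(1+p)/2}s^{-1}D^{-2}\le Cs^{-1}D^{p-1}.$$

For $s\le K\varepsilon$ we use $H(y)\le\varepsilon^{-1/2-r}y^{-1/2}$ instead, and obtain

$$EH(s')\le C\varepsilon^{-1/2-r}D^{-1/2}\le C\sqrt\varepsilon\,H(s).$$

By (7) and (14), $\int H(s)\,d\mu_\varepsilon\le C$. In particular,

$$\int s^{-1/2}d\mu_\varepsilon\le C,\qquad\int(s+\varepsilon)^{-1-r}d\mu_\varepsilon\le C .\tag{16}$$

**(iii).** Let $\nu$ be a weak limit point of $\mu_\varepsilon$. By (16), $\nu$ does not charge $\pm1$. Moreover, $\nu/s$ is a finite measure, and it is the weak limit of $\mu_\varepsilon/(s+\varepsilon)$ along the same sequence.

For $n\ge1$, stationarity and (i) give

$$\int\operatorname{Re}Z^n\,d\mu_\varepsilon=(-1)^n\int\operatorname{Re}w^n\,d\mu_\varepsilon,$$

while

$$Z^n=w^n\Big(1-\frac{2nq}{s+\varepsilon}\Big)+O\Big(\frac{\varepsilon^2}{(s+\varepsilon)^2}\Big).$$

By (16), the remainder has integral $O(\varepsilon^{1+r})$. For odd $n$ we obtain $\int\cos n\varphi\,d\nu=0$, so $\nu$ is symmetric. For even $n$ we divide by $\varepsilon$ and obtain

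$$\int(c+t)(\cos n\varphi-b\sin n\varphi)\,s^{-1}d\nu=0.$$

Removing the terms that are odd in $t$ leaves

$$\int\operatorname{Re}[(1+i\kappa t)w^n]\,s^{-1}d\nu=0 .\tag{17}$$

By symmetry, (17) holds for odd $n$ as well.

**(iv).** Transport $\nu/s$ to the upper half of the unit circle and reflect it in the real axis. Call the resulting measure $h$. For $|\varphi|<\pi$ let $\chi(\varphi)=\operatorname{sgn}(\varphi)\arctan(\kappa\cos\varphi)$. By (17), the measure $(1+i\tan\chi)h$ annihilates $w^n$ for every $n\ge1$.

The theorem of F. and M. Riesz states that such a measure has the form $\omega\,d\varphi$, with $\omega$ in the Hardy space $H^1$. A non-zero function in $H^1$ has non-zero boundary values almost everywhere. For both facts see [6].

Since $h$ is positive, $\operatorname{Re}\omega>0$ in the disc. Thus $\arg\omega$ is a bounded harmonic function with boundary values $\chi$. Up to an additive constant, $\log|\omega|$ is therefore minus the conjugate function of $\chi$, namely

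$$-\frac1{2\pi}\,\mathrm{p.v.}\!\int_{-\pi}^{\pi}\chi(\vartheta)\cot\frac{\varphi-\vartheta}2\,d\vartheta=\frac1\pi\,\mathrm{p.v.}\!\int_{-1}^1\frac{\arctan\kappa u}{t-u}\,du .$$

Finally, $d\nu=s\,|\omega|\cos\chi\,d\varphi=|\omega|\cos\chi\,|dt|$, which is (12). ■

## 4 Rate of convergence

**Theorem 3** *Fix $\rho>1$, $\Delta\in(0,1]$ and $b\in\mathbb R$, and use the errors (11).*

**(i)** *There is $\varepsilon_0=\varepsilon_0(\rho,\Delta,b)>0$ with the following property. Let $0<\varepsilon<\varepsilon_0$, and let $A$, of any dimension, have condition number $\rho$ and gap $\Delta$. From every regular starting point, with probability one, the intermediate weights tend to zero exponentially and*

$$f(x^{(k)})^{1/k}\to R(\varepsilon,b),$$

*where $R(\varepsilon,b)$ is non-random and depends on $A$ only through $\rho$.*

**(ii)** *As $\varepsilon\to0$, $R(\varepsilon,b)\to R(0,b):=\mathcal R(\nu_{b/c})$. This limit is strictly decreasing in $b$, and*

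$$\lim_{b\to-\infty}R(0,b)=R_{\max},\qquad\lim_{b\to+\infty}R(0,b)=R_\infty .$$

**(iii)** *For fixed $b>0$ and $\rho\to\infty$, we have $-\log R(0,b)\asymp\rho^{-1+(\arctan b)/\pi}$.*

**Proof.** We first compare the laws $\nu_\kappa$. Differentiating (12) and using partial fractions gives, with $T=t^2$,

$$\frac{\partial\log n_\kappa}{\partial\kappa}=\frac{(2/\pi-\kappa)T-2(\arctan\kappa)/(\pi\kappa)}{1+\kappa^2T}+\frac2\pi\sum_{j\ge2}\frac{T^j}{(2j-1)(1+\kappa^2T)},$$

extended by continuity to $\kappa=0$. Every term of the series increases with $T$. So does the first fraction, because $\kappa(\pi/2-\arctan\kappa)<1$. Hence

$$n_{\kappa'}/n_\kappa\ \text{ is strictly increasing in }|t|\quad\text{for }\kappa'>\kappa .\tag{18}$$

Next integrate by parts in (12), and use

$$\frac1\pi\int_{\mathbb R}\frac{|\kappa|\log|t-u|}{1+\kappa^2u^2}\,du=\frac12\log(t^2+\kappa^{-2}).$$

For $\kappa>0$, the density of $\nu_\kappa$ is then proportional to

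$$(1-t^2)^{-(\arctan\kappa)/\pi}\exp\Big\{-\frac1\pi\int_1^\infty\frac{\kappa\log(u^2-t^2)}{1+\kappa^2u^2}\,du\Big\}.\tag{19}$$

For $\kappa<0$, it is proportional to (19) divided by $1+\kappa^2t^2$. The exponential tends to one uniformly in $t$ as $|\kappa|\to\infty$.

As $\kappa\to+\infty$, the density therefore converges to the arcsine density and is dominated by a multiple of it. As $\kappa\to-\infty$, it tends to zero uniformly outside every neighbourhood of $t=0$. Thus $\mathcal R(\nu_\kappa)$ has the two limits stated in (ii). It is strictly decreasing by (18), since (3) decreases with $|t|$.

By (18) and the limit $\kappa'\to+\infty$, the ratio $d\nu_\kappa/d\nu_\infty$ is strictly decreasing in $|t|$. For $|y|<1$, the function $\ell_y$ changes sign once as $|t|$ increases, from negative to positive. Together with (10), this gives

$$\int\ell_y\,d\nu_\kappa<0\qquad(|y|<1).$$

Theorem 2 and Lemma 1 now give (6) for small $\varepsilon$, simultaneously for all $A$ with the given $\rho$ and $\Delta$. Theorem 1 proves (i) with $R(\varepsilon,b)=R_{\mu_\varepsilon}$, and Lemma 1 completes (ii).

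Finally, for $\kappa$ in a compact subset of $(0,\infty)$, (19) gives, as $c\to1$,

$$-\log\mathcal R(\nu_\kappa)=\int\log\Big(1+\frac{c^2-1}{1-t^2}\Big)d\nu_\kappa\asymp(c^2-1)^{1-(\arctan\kappa)/\pi}.$$

Since $c^2-1\sim4/\rho$ and $\kappa=b+O(1/\rho)$, this proves (iii). ■

**Remark 1** For unbiased errors, $\nu_0$ is uniform and $R(0,0)=4(c-1)^{c-1}/(c+1)^{c+1}$. For every $b$, the support of $\nu_\kappa$ is the whole interval. Cycles that are unstable for exact steepest descent therefore occupy a positive fraction of the time, however small $\varepsilon$ is.

## 5 Steepest descent with bounded under-relaxation

Fix a random variable $\eta$ whose density $p_\eta$ is continuous on $\mathbb R$ and positive exactly on $(0,1)$. Put $\bar\eta=E\eta$. With independent copies $\eta_k$, and an independent choice at each step, let

$$\xi_k=\begin{cases}\varepsilon\eta_k&\text{with probability }1-\theta\varepsilon\quad\text{(an ordinary step)},\\ \sigma\eta_k&\text{with probability }\theta\varepsilon\quad\text{(an exceptional step)},\end{cases}\tag{20}$$

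where $0<\varepsilon<\sigma$ and $0<\theta\le1$. Then $1-\sigma<\gamma_k<1$, so every step decreases $f$.

**Theorem 4** *Given $\rho>1$ and $\Delta\in(0,1]$, there is $\sigma_0>0$ with the following property. Let $0<\sigma\le\sigma_0$ and $\tau>0$. Take $\theta$ sufficiently small, and then $\varepsilon$ sufficiently small. Let $A$, of any dimension, have condition number $\rho$ and gap $\Delta$. From every regular starting point, with probability one, algorithm (1) with errors (20) satisfies*

$$R_\infty-\tau\le\liminf_{k\to\infty}f(x^{(k)})^{1/k}\le\limsup_{k\to\infty}f(x^{(k)})^{1/k}\le R_\infty+\tau,$$

*and its intermediate weights tend to zero exponentially.*

The ordinary steps create the arcsine law. The next lemma shows that the exceptional steps perturb it in the direction required by (6).

**Lemma 2** *Let $t$ have law $\nu_\infty$, and let $t'$ be its image under (4) for a fixed $\xi>0$. Put*

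$$J_\xi(u)=\Pr(|t'|\le u)-\Pr(|t|\le u).$$

*There is $C_0=C_0(\rho)>0$ such that, as $\xi\to0$ and uniformly for $|y|\le1-\Delta$,*

$$\int_0^1\ell_y(u)J_\xi(u)\,\frac{du}u=-(C_0+o(1))\,\xi^{3/2}.$$

**Proof.** Write $t=(v^2-1)/(v^2+1)$ with $v$ standard Cauchy, and put $a=(c-1)\xi$ and $a_1=(c+1)\xi$. By (2), $|v'|=|h(v)|$, where

$$h(v)=\frac{v(2-a-a_1v^2)}{a+(2+a_1)v^2}.$$

The function $h$ is odd. On $(0,\infty)$ it has a single critical point, a maximum $Y_*$ attained at $v^2=\frac a2(1+O(\xi))$. Define

$$\Gamma(Y)=\Pr(|v|>Y)-\Pr(|v'|>Y).$$

For $0<Y<Y_*$, the equation $h=Y$ has roots $r_3<0<r_1<r_2$, and $\{h>Y\}=(-\infty,r_3)\cup(r_1,r_2)$. Evaluating the corresponding cubic at $i$ shows that $\prod_j(1+ir_j)$ is a positive multiple of $1-iY$. Hence $\sum_j\arctan r_j=-\arctan Y$. For $Y>Y_*$ only $r_3$ remains, and $|r_3|\ge2Y/a_1$. Therefore

$$\Gamma(Y)=\frac4\pi\arctan r_1\quad(Y\le Y_*),\qquad\Gamma(Y)=\frac{2+O(\xi)}{\pi Y}\quad(Y>Y_*).\tag{21}$$

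In particular, $\Gamma'(0)=4a/(\pi(2-a))$.

Put $G(Y)=\Gamma(Y)/(\Gamma'(0)Y)-1$, and rescale by $Q=\sqrt{2a}\,Y$ and $r_1=\sqrt{a/2}\,p$. The equation $h(r_1)=Y$ becomes

$$Q=\frac{p\,(2-a-aa_1p^2/2)}{1+(1+a_1/2)p^2},\qquad0\le p\le1+O(\xi).$$

Define the limiting profile $G_0$ by

$$G_0\Big(\frac{2p}{1+p^2}\Big)=p^2\quad(0\le p\le1),\qquad G_0(Q)=\frac2{Q^2}-1\quad(Q\ge1).$$

For $Q\le1/2$, the implicit function theorem shows that $G$ is $Q^2$ times a smooth function of $(Q^2,\xi)$, and that $G=G_0$ at $\xi=0$. For $Q\ge1/2$, (21) gives $G=G_0+O(\sqrt\xi)$, because the inverse of $2p/(1+p^2)$ on $[0,1]$ is Hölder continuous with exponent $1/2$. Thus, for $Y>1$,

$$G(Y)=G_0(Q)+O\big(\sqrt\xi\min(1,Q^2)\big),\qquad\frac{G(Y)-G(1/Y)}{Y^2-1}=O(\xi).\tag{22}$$

With $u=(Y^2-1)/(Y^2+1)$ we have $J_\xi(u)=\Gamma(Y)-\Gamma(1/Y)$. The integral in the lemma therefore equals

$$4\Gamma'(0)\int_1^\infty\ell_y(u)\Big[1+G(Y)+\frac{G(Y)-G(1/Y)}{Y^2-1}\Big]\frac{dY}{1+Y^2}.\tag{23}$$

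The term $1$ contributes nothing, by (10). By (22), replacing the rest of the bracket by $G_0(Q)$ changes the integral in (23) by $O(\xi\log(1/\xi))$.

Next, $|G_0(Q)|\le2aY^2$, and as $Y\to\infty$,

$$\frac{\ell_y(u)}{1+Y^2}=\frac{\log((1-y^2)Y^2/4)}{Y^2}+O(Y^{-4}\log Y).$$

At a further cost $O(\xi)$, we may keep only the leading term and integrate over $(0,\infty)$. The integral becomes

$$\sqrt{2a}\int_0^\infty G_0(Q)\Big[\log\frac{1-y^2}{8a}+2\log Q\Big]\frac{dQ}{Q^2}.$$

The integrals of $G_0(Q)/Q^2$ over $(0,1)$ and $(1,\infty)$ are $1/3$ and $-1/3$. So the constant in the bracket drops out. Since $G_0$ is positive below $\sqrt2$ and negative above it,

$$\int_0^\infty G_0(Q)\log Q\,\frac{dQ}{Q^2}=\int_0^\infty G_0(Q)\log\frac Q{\sqrt2}\,\frac{dQ}{Q^2}<0 .$$

As $\Gamma'(0)\sim2a/\pi$, the lemma follows. ■

**Proof of Theorem 4.** Choose $\sigma_0<\Delta/(4(c+1))$ so that the integral in Lemma 2 is at most $-C_0\xi^{3/2}/2$ for $\xi\le\sigma_0$. The law (20) is then admissible.

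Fix $\sigma$ and $\theta$, let $\varepsilon\to0$, and let $\mu\in\Pi$ be arbitrary. Constants are independent of $\varepsilon$, $\theta$ and $\mu$. We **(i)** bound the mass near $t=\pm1$, **(ii)** bound $\int s^{-1/2}d\mu$, **(iii)** show that $s$ is uniformly distributed on the scale $\varepsilon$, **(iv)** find an equation for the limit, and **(v)** let $\theta\to0$.

**(i).** Let $M(y)=\mu(s\le y)$. We prove that, for each $K$,

$$M(y)\le C_Ky\qquad(0<y\le K\sqrt\varepsilon).\tag{24}$$

For an ordinary step, (4) gives

$$s'^2-s^2=\frac{4s^2\delta^2t^2}{(s^2+\delta^2)^2}+O(\varepsilon).$$

Exceptional steps change the mean of $s^2$ by $O(\varepsilon)$. Stationarity therefore implies

$$\mu(\varepsilon\le s\le2\varepsilon)\le C\varepsilon .\tag{25}$$

Put $X=s^2/(2(c+1)\varepsilon)$. Uniformly for $X$ in compact subsets of $(0,\infty)$, an ordinary step has $t'=-t+o(1)$ and

$$X'=\frac{(X-\eta)^2}X+o(1)\quad(t>0),\qquad X'=\frac{(X+\eta/\rho)^2}X+o(1)\quad(t<0).$$

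When $t>0$, the signed quantity $s(1-\beta^2)/(s^2+\delta^2)$ vanishes at $\eta=X+o(1)$. Its derivative in $\eta$ is $-(s/X)(1+o(1))$. So, for fixed $L$, the density of $s'$ on $[0,L\varepsilon]$ is, uniformly,

$$(2X/s)\,\big(p_\eta(X)+o(1)\big).\tag{26}$$

Start with $1/K\le X\le K$ and use ordinary steps. When $t>0$ and $X>3/4$, a value of $\eta$ near $1/2$ lowers $X$ by at least $1/2$ and leaves it above $1/13$. When $t<0$, a value of $\eta$ near $0$ changes $X$ arbitrarily little. Within $C_K$ steps, and with probability at least $1/C_K$, the chain thus reaches a state with $t>0$ and $1/C_K\le X\le3/4$.

From such a state, (26) shows that $s'\in[\varepsilon,2\varepsilon]$ with probability at least $\sqrt\varepsilon/C_K$. By stationarity and (25),

$$\mu(1/K\le X\le K)\le C_K\sqrt\varepsilon .\tag{27}$$

Now suppose that $s'\le y\le\sqrt\varepsilon$ after a step of either kind. There are two cases.

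- If $\delta\le s$, then (4) gives $|1-\beta^2|\le2ys$. This has probability at most $Cys/\varepsilon$ for an ordinary step, and at most $Cy$ for an exceptional one.
- If $\delta>s$, then $|1-\beta^2|\ge\delta$, because $\delta<1/4$. Hence $s\le2\delta y\le y/2$.

An ordinary step from $X>K_0$, with $K_0$ a large constant, gives $s'\ge s/2>\sqrt\varepsilon$. Stationarity therefore yields

$$M(y)\le Cy(I+1)+M(y/2),\qquad I=\varepsilon^{-1}\int_{X\le K_0}s\,d\mu .$$

Iterating gives $M(y)\le2Cy(I+1)$. Split the integral $I$ at $X=1/K$ and use (27). This gives $I\le C(I+1)/K+C_K$, so $I$ is bounded once $K$ is fixed large enough. Together with (27), this proves (24).

**(ii).** Let $\tilde t=t+\varepsilon\bar\eta c$. For an ordinary step, (4) gives

$$-\tilde t\,'=\tilde t+2\varepsilon\bar\eta t+2\varepsilon(\eta-\bar\eta)(c+t)+O(\varepsilon^2/s^2).$$

Put $T=1-\tilde t^2+C_1\varepsilon$, with $C_1$ chosen so that $T\asymp s^2+\varepsilon$. For $s\ge K\sqrt\varepsilon$ we get

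$$E(T'-T)=-4\varepsilon\bar\eta t^2+O(\varepsilon^2/s^2).$$

Fix $K$ large. By concavity, the mean increment of $T^{3/4}$ in this range is at most $-\varepsilon s^{-1/2}/C+C\varepsilon$.

For $s\le K\sqrt\varepsilon$ we have $s'\le s+\psi$. The increment is then at most $C\varepsilon^{3/4}+C\min(1,\varepsilon/s)^{3/2}$, whose integral over this range is $O(\varepsilon)$ by (24). Exceptional steps contribute $O(\varepsilon)$ as well. Stationarity, with (24) for small $s$, gives

$$\int s^{-1/2}d\mu\le C .\tag{28}$$

**(iii).** Let $H$ be continuous on $[0,\infty)$ and vanish beyond $L$. We claim that

$$\frac1\varepsilon\int_{t<0}H(s/\varepsilon)\,d\mu=B_\mu\int_0^\infty H(y)\,dy+o(1),\qquad\mu(t>0,\ s\le L\varepsilon)=o(\varepsilon),\tag{29}$$

where

$$B_\mu=\int_{t>0,\,X\le K_0}(2X/s)\,p_\eta(X)\,d\mu\le CI .$$

Use stationarity, and classify the transitions into $\{s'\le L\varepsilon\}$ as in (i). Exceptional steps, and ordinary steps with $\delta>s$, contribute mass $O(\varepsilon^2)$ by (24). The other steps from $X<1/K$ contribute at most $CL\varepsilon/K$, and this range contributes $O(1/K)$ to $B_\mu$.

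What remains comes from states with $t>0$ and $1/K\le X\le K_0$. For these states $t'<0$, and (26) and (27) apply. Letting $\varepsilon\to0$ and then $K\to\infty$ proves (29).

**(iv).** Pass to a subsequence on which $\mu\to\nu$ and $B_\mu$ converges. By (24), $|t'+t|\le\psi\to0$ in probability, so $\nu$ is symmetric.

Let $F$ be an even polynomial. For an ordinary step,

$$F(t')-F(t)=2\delta F'(t)+F(\cos\psi)-F(1)+O\big(\varepsilon^2+\varepsilon\min(1,\varepsilon^2/s^2)\big).\tag{30}$$

It suffices to check this for $F(t)=\cos n\varphi$ with $n$ even. The left side is then $\sin n\varphi\sin n\psi-\cos n\varphi\,(1-\cos n\psi)$. Formula (30) follows from $\sin n\varphi=O(s)$, $\cos n\varphi=1+O(s^2)$ and $\psi=2\arctan(\delta/s)$.

The remainder in (30) has integral $o(\varepsilon)$. Also $F(\cos\psi)-F(1)=O(\varepsilon^2/s^2)$, and (24) gives

$$\limsup_{\varepsilon\to0}\int_{s>L\varepsilon}\varepsilon s^{-2}d\mu\le C/L.$$

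So (29) may be applied to the term $F(\cos\psi)-F(1)$. For $\delta_0=(c-1)\eta$, an integration by parts gives

$$\int_0^\infty\Big[F\Big(\frac{y^2-\delta_0^2}{y^2+\delta_0^2}\Big)-F(1)\Big]dy=-2\delta_0\int_0^1\frac{uF'(u)}{\sqrt{1-u^2}}\,du .$$

Let $\nu^+$ be the law of $|t|$ under $\nu$. Let $J(u)=\Pr(|t'|\le u)-\Pr(|t|\le u)$, where $t$ has law $\nu$ and the step is exceptional. Such a step changes the mean of $F$ by $-\int_0^1F'J\,du$. Dividing the stationarity equation for $F$ by $\varepsilon$, we obtain in the limit

$$2\bar\eta\int uF'(u)\,d\nu^+=\int_0^1F'(u)\Big[\frac{Bu}{\sqrt{1-u^2}}+\theta J(u)\Big]du ,$$

with $B\ge0$ independent of $F$. The derivative $F'$ is an arbitrary odd polynomial. Hence

$$2\bar\eta\,\nu^+(du)=\Big[\frac B{\sqrt{1-u^2}}+\theta\,\frac{J(u)}u\Big]du\qquad\text{on }(0,1].\tag{31}$$

**(v).** Taking $F=t^2$ shows that $B\le C$. An exceptional step adds $\log|(\beta-1)/(\beta+1)|$ to $\operatorname{artanh}t$, and this increment has a density bounded uniformly in $t$. Therefore $\Pr(|t'|\le u)\le Cu$, and so $J(u)\le Cu-\nu\{0\}$.

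Positivity in (31) now forces $\nu\{0\}=0$. Then (31) gives $\nu^+[0,u]\le Cu$, so that $|J(u)|\le Cu$.

Thus $\nu$ is the sum of $(1+O(\theta))\nu_\infty$ and a measure with density $O(\theta)$. As $\theta\to0$, uniformly over the possible limits $\nu$, we obtain $\mathcal R(\nu)\to R_\infty$. Also $J(u)/u\to EJ_{\sigma\eta}(u)/u$ boundedly.

The functions $\ell_y$ are bounded in $L^2(0,1)$. By (10) and (31), uniformly for $|y|\le1-\Delta$,

$$\frac{2\bar\eta}\theta\int\ell_y\,d\nu=\int_0^1\ell_y(u)J(u)\,\frac{du}u\ \longrightarrow\ E\int_0^1\ell_y(u)J_{\sigma\eta}(u)\,\frac{du}u\le-\tfrac12C_0\,\sigma^{3/2}E\eta^{3/2}.$$

For small $\theta$, every limit $\nu$ therefore satisfies $|\mathcal R(\nu)-R_\infty|<\tau$, and $\int\ell_y\,d\nu<0$ for $|y|\le1-\Delta$.

Fix such a $\theta$. By (28) and Lemma 1, for all small $\varepsilon$ every $\mu\in\Pi$ satisfies $|R_\mu-R_\infty|<\tau$, and $U_\mu(y)<U_\mu(1)$ for $|y|\le1-\Delta$. Theorem 1 completes the proof. ■

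**Remark 2** The minimal-residual step $g^TAg/g^TA^2g$ leads to the same recursion (2), with $z_i$ proportional to $\lambda_ig_i^2$. Theorems 3 and 4 therefore hold for its relaxed version as well.

**Remark 3** The limit $R_\infty$ does not hold for every kind of small relaxation. For $d=2$ and $\rho\le1+\sqrt2$, the formulas in [10, Section 5] give the rate $1-\gamma$ for a constant $\gamma$ just below one. For $d\ge3$, the limit as $\gamma\to1$ with constant $\gamma$ is not determined here, and neither is the case $\theta=0$ of (20). Nor do we know whether the dependence on the gap $\Delta$ can be removed.
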